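\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Regression on a Planar Graph in Strongly Polynomial Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Total variation regression on a graph balances weighted squared residuals at the vertices against weighted absolute differences across the edges. Kovac and Smith gave a finite algorithm for it that needs $O(n^{5/2})$ operations on an image with $n$ pixels. Parametric maximum flow needs $O(n^2\log n)$ operations on any planar graph. The faster methods known for planar graphs are approximate, or have operation counts that grow with the number of digits in the input.

We show that an exact minimizer can be found with $n(\log n)^{O(1)}$ expected operations on every planar graph, for arbitrary real data and arbitrary nonnegative weights and smoothing parameters. This is optimal up to logarithmic factors. The result extends to piecewise quadratic losses, order constraints, and graphs that become planar when a few vertices are deleted.
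\end{abstract}

\section{Introduction}
Suppose that a signal is observed with noise at the $n$ vertices of a simple graph $(\V,\E)$, and that it is expected to change little across most edges. Given observations $y_i$, weights $w_i\ge0$ and smoothing parameters $\lambda_{i,j}\ge0$, Kovac and Smith (2009) estimate the signal by a minimizer of
\[
Q(f)=\frac12\sum_{i\in\V}w_i(f_i-y_i)^2+\sum_{(i,j)\in\E}\lambda_{i,j}|f_j-f_i| .
\]
They prove that their active set algorithm reaches an exact minimizer in finite time. On a square grid they bound the number of operations by $O(n^{5/2})$, whatever the values of $y$, $w$ and $\lambda$.

We keep both features, exactness and a bound independent of the numbers, and reduce the count to $n(\log n)^{O(1)}$ on every planar graph. Our algorithm is randomized, but only its running time depends on chance. The power of the logarithm is large, so the result concerns complexity and is not a practical proposal. We claim no improvement for arbitrary graphs.

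\subsection{Motivating examples}
Kovac and Smith treat a spectrum whose points are all joined to a baseline vertex, an image with the 4-neighbourhood, and scattered observations joined by a Delaunay triangulation. All three graphs are planar.

These examples also show why the numbers should be unrestricted. The baseline vertex has weight zero, and locally chosen smoothing parameters can vary widely. Exactness matters because the regions on which the estimate is constant are used to correct its bias and to count its local extremes. No fixed numerical accuracy identifies these regions for all inputs.

\subsection{Review of existing methods}
On a path the problem takes linear time (Davies and Kovac 2001), and on a tree it takes $O(n\log n)$ time (Kolmogorov et al.\ 2016). On any graph the level sets of the estimate are minimum cuts in a network that depends monotonically on the level (Hochbaum 2001; Chambolle and Darbon 2009). The algorithm of Gallo et al.\ (1989) finds all these cuts, in $O(n^2\log n)$ operations when the graph is planar. This is the best published bound we know that is independent of the numbers, even for grids.

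Bisection on the level, combined with the planar flow algorithm of Borradaile et al.\ (2017), costs $O(n\log^3n)$ operations per bit of accuracy. For general graphs there are related reductions (Axiotis et al.\ 2021), and flow algorithms that run in almost-linear time (Chen et al.\ 2022) and near-linear time (Wice 2026) on polynomially bounded integers. The bounds obtained from these methods depend on the precision.

We use parametric search (Megiddo 1983), which runs an algorithm at an unknown level and settles its comparisons by queries to an oracle. The algorithm we run is a form of the sweep along a separator due to Borradaile et al. That sweep has about $\sqrt n$ consecutive steps, and one query costs about $n$ operations, so a direct simulation is too slow.

Our main idea is that a block of $s$ steps can find the median of \emph{its own} breakpoints, using a private oracle that costs about $s^2$. The block then needs only $O(\log n)$ queries to the oracle above it. The price is that the block is run $O(\log n)$ times, and the quadratic fall in cost with block length pays for this.

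We also use the random sampling argument of Chan (1999), the bound of Gusfield (1980) on parametric shortest paths, and random hubs on long paths (Ullman and Yannakakis 1991). Hubs were previously combined with parametric search by Bringmann et al.\ (2017) and by Karczmarz and Sankowski (2021).

\section{Optimization Algorithm}
An operation is an arithmetic operation, a comparison, a memory access or a uniform random draw. We write $N$ for the number of vertices in the input, and $n$ for the number in the subproblem under discussion. Put $L=\lceil\log_2N\rceil+1$. The notation $\tO$ hides a fixed power of $L$. All costs are expectations and hold for every input to the procedure concerned. They can therefore be composed by conditioning on the history before each call. The lemmas are proved in the Appendix.

\subsection{Sufficient condition for minimization}
An \emph{instance} is a graph with edge capacities $\lambda_{i,j}\ge0$ and vertex supplies $e_i(t)=\eta_i-w_it$, where $w_i\ge0$. For $S\subseteq\V$ let $\lambda(S)$ be the total capacity of the edges with exactly one end in $S$, and let $e(S)=\sum_{i\in S}e_i(t)$. Define
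\[
F_t(S)=\lambda(S)-e(S),\qquad \Phi(t)=\min_{S\subseteq\V}F_t(S).
\]
To \emph{solve} the instance on $[a,b]$ is to find $f\in[a,b]^{\V}$ such that $\{i:f_i>t\}$ minimizes $F_t$ for every $t\in[a,b)$. The following connection is well known.

\begin{lemma}\label{lem:level}
Let $\eta_i=w_iy_i$, $a=\min y_i$ and $b=\max y_i$. If $f\in[a,b]^{\V}$ and $\{i:f_i>t\}$ minimizes $F_t$ for all but finitely many $t\in[a,b]$, then $f$ minimizes $Q$.
\end{lemma}

For $A\subseteq B\subseteq\V$ we can \emph{fix} $A$ high and $\V\setminus B$ low. This gives an instance on the subgraph induced by $B\setminus A$. Each supply is increased by the capacity joining its vertex to $A$, and decreased by the capacity joining it to $\V\setminus B$. The new objective is $X\mapsto F_t(A\cup X)-F_t(A)$.

Since $\lambda(\cdot)$ is submodular,
\begin{equation}\label{eq:mono}
F_t(S)+F_{t'}(S')\ge F_t(S\cup S')+F_{t'}(S\cap S')+\sum_{i\in S'\setminus S}\bigl(e_i(t)-e_i(t')\bigr).
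\end{equation}
The last sum is nonnegative when $t\le t'$. Hence, if $S$ minimizes $F_\sigma$, some minimizer is contained in $S$ when $t\ge\sigma$, and some minimizer contains $S$ when $t\le\sigma$. We may therefore \emph{split at $\sigma$}: solve on $[\sigma,b]$ with $\V\setminus S$ fixed low, solve on $[a,\sigma]$ with $S$ fixed high, and combine the two vectors.

To count breakpoints we subtract a positive infinitesimal $\eps$ from $\eta_i$ whenever $w_i>0$. This is done once, at the start, and from then on we work in the ordered field $\mathbb R(\eps)$. All levels that we compute have the form $\alpha+\beta\eps$. All affine functions, which we call \emph{lines}, have the form $\alpha+\kappa\eps+\gamma t$. The coefficients are real, so the perturbation costs a constant factor. At the end we set $\eps=0$. The level sets at real $t$ are unchanged unless $t$ is an entry of the resulting vector, and a minimizer of the perturbed $F_t$ also minimizes the unperturbed one. Thus Lemma~\ref{lem:level} applies.

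Call a concave piecewise linear function \emph{counted} if the coefficients $\kappa$ of its successive pieces are strictly decreasing integers. Its \emph{gap} on $[a,b]$ is $\kappa(a^+)-\kappa(b^-)$, where $t^+$ and $t^-$ refer to the pieces just right and just left of $t$. The gap is zero exactly when the function is affine. A sum of counted functions is counted, and the gaps add.

\begin{lemma}\label{lem:count}
For $A\subseteq B\subseteq\V$, the function $t\mapsto\min_{A\subseteq S\subseteq B}F_t(S)$ is counted and has gap at most $n$.
\end{lemma}

When the gap is positive, put $\mu=(\kappa(a^+)+\kappa(b^-))/2$. The \emph{median breakpoint} is the first $\sigma\in(a,b)$ with $\kappa(\sigma^+)<\mu$. The gap on each of $[a,\sigma]$ and $[\sigma,b]$ is at most half the gap on $[a,b]$. Moreover, for $a<t<b$,
\begin{equation}\label{eq:median}
t\le\sigma\quad\Longleftrightarrow\quad\kappa(t^-)\ge\mu .
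\end{equation}

\subsection{Algorithm}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For any planar graph with $N\ge2$ vertices, any real data, and any nonnegative weights and smoothing parameters, the algorithm below returns an exact minimizer of $Q$ after $O(N\log^cN)$ expected operations. On rational input all intermediate numbers have polynomial length.
\end{theorem}
Correctness is established as we describe the steps, and the bounds are proved in Section~\ref{sec:cost}.

We rely on five published results. Matrix products are in the $(\min,+)$ algebra. A \emph{feasible potential} is a function $\pi$ such that $\pi(v)-\pi(u)$ is at most the length of each arc from $u$ to $v$.
\begin{description}
\item[(P1)] In a planar instance, $F_t$ can be minimized for a given $t$ with $\tO(n)$ operations. This is the maximum flow theorem of Borradaile et al.\ (2017), applied with a pendant source or sink at each vertex.
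\item[(P2)] In a triangulated plane graph one can find, in linear time, a simple cycle of $O(\sqrt n)$ vertices with at most $2n/3$ vertices strictly on each side (Miller 1986).
\item[(P3)] A triangulated plane graph has a binary tree of subgraphs, of depth $O(\log n)$, that can be built in $\tO(n)$ time and has the following properties. The root is the whole graph and the leaves have bounded size. Every other member $P$, like the root, is the union of its children $P_1,P_2$. Each member has a boundary set $\partial P$ lying on $O(1)$ of its faces. The set $\partial P_i$ contains the vertices of $P_i$ that lie in $\partial P$ or in the other child. Finally, $\sum_P(|P|+|\partial P|^2)=\tO(n)$ (Fakcharoenphol and Rao 2006; Klein et al.\ 2013).
\item[(P4)] Let $s$ vertices lie on $O(1)$ faces of a plane digraph $P$ without negative cycles. With $\tO(|P|+s^2)$ operations one can compute their distance table, and prepare to multiply any vector by that table in $\tO(s)$ operations (Klein 2005; Fakcharoenphol and Rao 2006; Mozes and Wulff-Nilsen 2010; Gawrychowski and Karczmarz 2018).
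\item[(P5)] Suppose we are given only the distance table of $s$ vertices, listed in order around one face of such a digraph. A vector can be multiplied by the table in $\tO(s)$ operations (Klein et al.\ 2010). If $O(s)$ arcs are added between these vertices, and a feasible potential for the table and the new arcs is given, the distances from one vertex can be found in $\tO(s)$ operations (Borradaile et al.\ 2017; Section 3.2.2 of the arXiv version).
\end{description}

These routines only add, subtract and compare capacities and lengths. We can therefore run them on lines, ordered by their values just right or just left of $t$. The output then consists of the corresponding pieces of the functions being computed. We call this \emph{evaluation} at $t^+$ or $t^-$. A concave function is affine on $[a,b]$ exactly when its evaluations at $a^+$ and $b^-$ agree.

\subsubsection{Straightening a function}
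Our procedures maintain an interval $I=[a,b]$ with an unknown \emph{target} $\tau\in[a,b)$. A \emph{query} at $t\in(a,b)$ reveals whether $t\le\tau$, and replaces $a$ or $b$ by $t$ accordingly. To \emph{straighten} a function is to shrink $I$ until the function is affine on it, and to find its line. Functions that are identically $+\infty$ need no attention.

The minimum of $M$ given lines can be straightened by forming their lower envelope and making $O(\log M)$ queries in a binary search. Note also that if the target is a breakpoint of the function, then straightening finds it exactly, since the final interval must have $a=\tau$.

\begin{lemma}\label{lem:sample}
A family of $M$ concave piecewise linear functions can be straightened in $O(\log(M+1))$ expected rounds. Each round evaluates the whole family twice and straightens at most one member.
\end{lemma}

\begin{lemma}\label{lem:hub}
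Let $H$ be a digraph on $s\le N^{O(1)}$ vertices with at most two arcs for each ordered pair. Suppose its lengths are given lines and it has no negative cycle for $t\in I$. Let $A$ be its matrix of shortest arc lengths, with zero diagonal. Suppose that at any $t^\pm$, after $\Pi$ operations of preparation, each product of a vector with $A$ costs $\tO(s)$. Then any one distance in $H$ can be straightened with $\tO(\Pi+s^2)$ operations and $\tO(1)$ queries.
\end{lemma}

\begin{lemma}\label{lem:planar}
Suppose a plane digraph of size $O(n)$ has given lines as lengths and has no negative cycle for $t\in I$. The distances between $O(\sqrt n)$ vertices on one face can all be straightened with $\tO(n)$ operations and $\tO(1)$ queries.
\end{lemma}

\subsubsection{Sweeping along a path}\label{sec:sweep}
Consider a connected plane instance containing a path $v_1,\dots,v_k$, where $2\le k=O(\sqrt n)$. Put $\V_j=\V\setminus\{v_{j+1},\dots,v_k\}$ for $0\le j<k$. For now assume that
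\begin{equation}\label{eq:feasible}
|e(X)|\le\lambda(X)\quad\text{for all }X\subseteq\V_0\text{ and }t\in I.
\end{equation}

A \emph{flow} is an antisymmetric function on the oriented edges that is bounded by the capacities. A vector $x$ on $\V_j$ is \emph{feasible} if some flow has net outflow $x_i$ at every $i\in\V_j$. By the theorem of Gale (1957), applied with the remaining vertices contracted, this holds exactly when $|x(X)|\le\lambda(X)$ for all $X\subseteq\V_j$.

For fixed $t$, the sweep starts with $x=e$ on $\V_0$. For $j=1,\dots,k-1$ it sets $x_{v_j}$ to the value nearest $e_{v_j}$ that makes $x$ feasible on $\V_j$. The admissible values form a closed interval. This interval is nonempty because a flow realizing $x$ on $\V_{j-1}$ supplies one such value. Write
\[
p_j=\sum_{i\in\V_j}(e_i-x_i)_+,\qquad q_j=\sum_{i\in\V_j}(x_i-e_i)_+ .
\]

\begin{lemma}\label{lem:sweep}
For $0\le j<k$,
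\[
-p_j=\min_{S\subseteq\V_j}F_t(S),\qquad -q_j-e(\V)=\min_{S\supseteq\V\setminus\V_j}F_t(S).
\]
\end{lemma}
By Lemma~\ref{lem:count}, both $-p_j$ and $-q_j$ are counted functions of $t$ with gap at most $n$. Separating the sets that contain $v_k$ from those that do not gives
\begin{equation}\label{eq:final}
\Phi=\min\{-p_{k-1},\,-q_{k-1}-e(\V)\}.
\end{equation}

We carry out the sweep in the dual graph. Draw a parallel edge of capacity zero beside each path edge, and regard these copies as the path. Extend the path to a spanning tree rooted at $v_k$. Let $m_j$ be the total supply in the subtree rooted at $v_j$, which is a known line. The path vertices in this subtree are $v_1,\dots,v_j$. Route $x$ to the root along the tree, ignoring capacities. The amount sent from $v_j$ to $v_{j+1}$ is
\begin{equation}\label{eq:phi}
\phi_j=m_j-p_j+q_j .
\end{equation}
The amounts on the other tree edges are sums of supplies in $\V_0$, and so are known lines.

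Let $D_j$ be the dual of the graph obtained by contracting the path from $v_{j+1}$ to $v_k$. The length of a dual arc is the capacity of the corresponding oriented edge minus the amount routed along it. Circulations in a plane graph are differences of face potentials. Hence $x$ is feasible on $\V_j$ exactly when $D_j$ has a feasible potential, that is, no negative cycle (Miller and Naor 1995).

The digraph $D_j$ is obtained from $D_{j-1}$ by adding an arc $l_j\to r_j$ of length $\phi_j$ and its reverse of length $-\phi_j$. Here $l_j$ and $r_j$ are the faces on the two sides of the $j$th path edge. We make all these vertices distinct by using pendant copies, joined to the original faces by arcs of length zero in both directions. The vertices
\[
l_{j+1},\dots,l_{k-1},r_{k-1},\dots,r_{j+1}
\]
lie in this order on one face of $D_j$, namely the face dual to the contracted vertex.

Let $d_j$ denote distance in $D_j$. It is finite, since $D_j$ is strongly connected. The two new arcs create no negative cycle exactly when
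$-d_{j-1}(r_j,l_j)\le\phi_j\le d_{j-1}(l_j,r_j)$.
The choice $x_{v_j}=e_{v_j}$ would give $\phi_j$ the value $\hat\phi_j=m_j-p_{j-1}+q_{j-1}$. Therefore
\begin{equation}\label{eq:step}
\begin{aligned}
p_j&=p_{j-1}+\bigl(\hat\phi_j-d_{j-1}(l_j,r_j)\bigr)_+,\\
q_j&=q_{j-1}+\bigl(-\hat\phi_j-d_{j-1}(r_j,l_j)\bigr)_+ .
\end{aligned}
\end{equation}

\subsubsection{Straightening a block}\label{sec:block}
The \emph{block} $(i,j]$ consists of steps $i+1,\dots,j$ of the sweep and has length $s=j-i$. Its terminals are the $2s$ vertices $l_h,r_h$ with $i<h\le j$. The block is \emph{ready} on $I$ if $p_i$, $q_i$ and the table of $d_i$ on its terminals are known lines on $I$.

For $i\le h\le j$, let $H_h$ be the digraph on the terminals whose arcs are the entries of this table and the arcs added in steps $i+1,\dots,h$. Cutting a path in $D_h$ at the added arcs shows that distances in $H_h$ agree with $d_h$.

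\begin{lemma}\label{lem:eval}
For a ready block, $\tO(s^2)$ operations suffice to evaluate all $p_h,q_h$ with $i<h\le j$, together with all distances in any one $H_h$.
\end{lemma}

The procedure \textsc{Block} takes a ready block and straightens the counted function
\[
\Psi=-\sum_{i<h\le j}(p_h+q_h).
\]
Each $-p_h$ and $-q_h$ is concave, so all of them are then affine, and one evaluation gives their lines. If $s=1$, two queries suffice by (\ref{eq:step}).

Otherwise divide the block into $\min(s,8L)$ consecutive sub-blocks whose lengths differ by at most one. Repeat the following round while $\Psi$ has positive gap on $I$.
\begin{enumerate}
\item Make a private copy $I'$ of $I$. Its target is the median breakpoint $\sigma$ of $\Psi$ on $I$. Queries about $\sigma$ are answered by (\ref{eq:median}) and Lemma~\ref{lem:eval}.
\item Take the sub-blocks $(i',j']$ in order, working with $I'$ and $\sigma$. By the earlier calls and (\ref{eq:phi}), the lengths in $H_{i'}$ are known lines on $I'$. Straighten all its distances by Lemmas~\ref{lem:sample} and~\ref{lem:hub}, using Lemma~\ref{lem:eval} for evaluation and (P5) for vector products. The sub-block is now ready, and we call \textsc{Block} on it.
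\item Now $\Psi$ is affine on $I'$, so the left end of $I'$ is $\sigma$. Make one query at $\sigma$ about the original target $\tau$, and update $I$.
\end{enumerate}
The gap starts at no more than $2N^2$ and is at least halved in each round. Thus there are at most $2L$ rounds, and \emph{at most $2L$ queries about $\tau$, whatever the length of the block}.

Under (\ref{eq:feasible}) we can now straighten $\Phi$. We have $p_0=q_0=0$, and Lemma~\ref{lem:planar} applied to $D_0$ makes $(0,k-1]$ ready. We call \textsc{Block} on it, and finish with one query for (\ref{eq:final}).

\subsubsection{Merging across a separator}\label{sec:merge}
Given any planar instance, triangulate it with edges of capacity zero and take a cycle $C$ from (P2). The instance has four \emph{children}: the inside and the outside of $C$, each with $C$ fixed low or fixed high. Each child is a planar instance with at most $2n/3$ vertices.

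\begin{lemma}\label{lem:merge}
Suppose the functions $\Phi$ of the four children are affine on $I$. With $\tO(n)$ operations we can construct an instance on the same triangulated graph that satisfies (\ref{eq:feasible}) for the path formed by $C$ less one edge. On $I$, its function $\Phi$ differs from that of the parent by a known line.
\end{lemma}

This lets us straighten $\Phi$ without assuming (\ref{eq:feasible}). Put $R=c_1L^2$, where the constant $c_1$ is chosen in Section~\ref{sec:cost}. If $n\le3R$, find all of the at most $n$ breakpoints with $O(n)$ minimum cuts, by intersecting tangents as in Eisner and Severance (1976), and search among them.

Otherwise form children repeatedly, stopping at instances with at most $n/R$ vertices. The resulting tree has depth $O(\log R)$ and $R^{O(1)}$ nodes. Apply Lemma~\ref{lem:sample} to the functions $\Phi$ of its leaves, evaluating them by (P1). To straighten one leaf, solve it on $I$ by a recursive call of the whole algorithm. Then perform a binary search among the entries of its solution, since its $\Phi$ is affine between consecutive entries. Finally work up the tree, straightening each internal node by Lemma~\ref{lem:merge} and Subsection~\ref{sec:block}.

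\subsubsection{Splitting at the median}\label{sec:split}
To solve a planar instance on $[a,b]$, with $a<b$, first evaluate $\Phi$ at $a^+$ and $b^-$. If it is affine, a minimizer $S$ at $a^+$ is a minimizer throughout. Return the vector equal to $b$ on $S$ and to $a$ elsewhere.

Otherwise take the median breakpoint $\sigma$ of $\Phi$ as the target, and answer queries by (\ref{eq:median}) and (P1). Straightening $\Phi$ on a copy of the interval finds $\sigma$. Split at $\sigma$ and treat the two parts in the same way, discarding any empty part. This completes the algorithm.

\section{Computational Complexity}\label{sec:cost}
Let $T(s)$ be the cost of \textsc{Block} on a block of length $s$, excluding the cost of answering queries about its own target. In one round, making a sub-block ready takes $\tO(s^2)$ operations and $\tO(1)$ queries about $\sigma$. The recursive call makes at most $2L$ further queries about $\sigma$. Each of these queries costs $\tO(s^2)$, and there are at most $8L$ sub-blocks. So for some $\Lambda=\tO(1)$,
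\[
T(s)\le2L\Bigl(\Lambda s^2+\sum_mT(s_m)\Bigr),
\]
where the $s_m$ are the lengths of the sub-blocks.

If $s\le8L$, every sub-block has length one, and the sum can be absorbed in $\Lambda s^2$. If $s>8L$, then
\[
\sum_ms_m^2\le s\left\lceil\frac{s}{8L}\right\rceil\le\frac{s^2}{4L}.
\]
Induction now gives $T(s)\le4L\Lambda s^2$. In particular $T(k-1)=\tO(n)$. Each internal node of the tree in Subsection~\ref{sec:merge} therefore needs $\tO(n)$ operations and $\tO(1)$ queries. The same bounds hold for all $R^{O(1)}$ of these nodes together.

Suppose inductively that planar instances with fewer than $n$ vertices are solved with at most $\theta$ operations per vertex. Consider one split of an instance with $m\le n$ vertices. By Lemma~\ref{lem:sample}, only $O(\log R)$ leaves are solved recursively, in expectation. Each has at most $m/R$ vertices. Including the answers to queries, the split costs at most
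\[
\left(\frac{c_2\theta\log R}{R}+\Lambda'\right)m,
\]
where $c_2$ is absolute and $\Lambda'=\tO(1)$ does not depend on $\theta$.

On its own interval, the function $\Phi$ of each part differs from that of the unsplit instance by a line. Every split therefore halves the gap, and Subsection~\ref{sec:split} has at most $L+1$ levels. The instances at one level have disjoint vertex sets. The total cost is at most
\[
(L+1)\left(\frac{c_2\theta\log R}{R}+\Lambda'\right)n .
\]
Choose $c_1$ so large that $(L+1)c_2\log R\le R/2$ for all $L$. The induction then closes with $\theta=2(L+1)\Lambda'=\tO(1)$.

It remains to bound the numbers. The lines passed between procedures are formed from cut values, sums of supplies and lengths of dual walks with polynomially many arcs. By Lemma~\ref{lem:sweep} and (\ref{eq:phi}), they are integer combinations of the original supplies and capacities, with coefficients of size $N^{O(1)}$. Within an evaluation, new lines arise from polynomially many additions and subtractions. Every endpoint of an interval is an initial endpoint or the crossing point of two such lines, and endpoints never enter the coefficients of a line. Thus rational input gives numbers of polynomial length. This proves Theorem~\ref{thm:main}.

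\section{Examples}
Several common variants of $Q$ are covered by the next theorem, whose proof is in the Appendix.

\begin{theorem}\label{thm:ext}
Suppose a graph with $n$ vertices becomes planar when $z$ given vertices are deleted. Let $\ell_i$ be continuous convex piecewise quadratic functions on $[a,b]$, with $K$ pieces in total, and let $\alpha_{i,j},\beta_{i,j}\in[0,\infty]$, with $\infty\cdot0=0$. An exact minimizer over $[a,b]^{\V}$ of
\[
\sum_{i\in\V}\ell_i(f_i)+\sum_{(i,j)\in\E}\bigl\{\alpha_{i,j}(f_i-f_j)_++\beta_{i,j}(f_j-f_i)_+\bigr\}
\]
can be found with $(z+1)^{O(1)}(n+K)\log^{O(1)}(n+K)$ expected operations.
\end{theorem}

\subsection{A common baseline}
A path with a baseline vertex joined to all its points is planar, so Theorem~\ref{thm:main} applies directly. The same construction on an image destroys planarity, but is covered by Theorem~\ref{thm:ext} with $z=1$. The cost stays near-linear with polylogarithmically many baseline vertices.

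\subsection{Image analysis}
For the 4-neighbourhood, Theorem~\ref{thm:main} replaces the bounds $O(n^{5/2})$ and $O(n^2\log n)$ by $\tO(n)$. Each edge may have its own smoothing parameter, and missing pixels may be given weight zero. Theorem~\ref{thm:ext} gives the same bound for the Huber and quantile losses.

\subsection{Irregularly-spaced and ordered data}
A Delaunay triangulation is planar, so regression on scattered points in the plane also costs $\tO(n)$. Taking $\alpha_{i,j}=\infty$ and $\beta_{i,j}=0$ imposes the constraint $f_i\le f_j$. Thus weighted least squares isotonic regression on any planar digraph can be solved exactly within the same bound.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:level}}
Truncating a vector to $[a,b]$ increases no term of $Q$. For $g\in[a,b]^{\V}$, integration term by term gives
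\[
Q(g)=Q(a,\dots,a)+\int_a^bF_t(\{i:g_i>t\})\,dt .
\]
The vector $f$ minimizes the integrand almost everywhere.

\subsection{Proof of Lemma~\ref{lem:count}}
The line $F_t(S)$ has slope $\sum_{i\in S}w_i$, and its coefficient $\kappa$ is the number of vertices of positive weight in $S$. Take $t<t'$ in the interiors of two successive pieces, with minimizers $S$ and $S'$. Their union and intersection are admissible, so (\ref{eq:mono}) shows that $S'\setminus S$ has weight zero. The slopes differ, so $S\setminus S'$ has positive weight. Hence $\kappa$ strictly decreases, and it always lies between $0$ and $n$.

\subsection{Proof of Lemma~\ref{lem:sample}}
In each round, evaluate at $a^+$ and $b^-$ to find the members that are not affine. Straighten one of them, chosen uniformly.

Let $[a_r,b_r]$ be the piece of the $r$th function with $a_r\le\tau<b_r$. This function is not affine on $I$ exactly when $a_r>a$ or $b_r<b$. Let $X$ and $Y$ count the indices of these two kinds, and suppose $X\ge Y$; the other case is symmetric. With probability at least $1/2$ the chosen index is of the first kind, and it is then uniform among those indices. Afterwards $a\ge a_r$, which removes at least half of them on average. So $X+Y$ falls by at least $(X+Y)/8$ in expectation. The probability that work remains after $m$ rounds is at most $2M(7/8)^m$, and the claim follows.

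\subsection{Proof of Lemma~\ref{lem:hub}}
Let the required distance be from $u$ to $v$. The entry $A^g(x,x')$ is the least length of a walk with at most $g$ arcs. It is concave in $t$, and on $I$ it is attained by a simple path.

We first recall Gusfield's argument. Let $M_g$ be the largest number of pieces of an entry of $A^g$. A concave piecewise linear function is the minimum of its lines, so $M_1\le2$ and $M_{g+g'}\le s(M_g+M_{g'})$. Hence $M_g\le2(2s)^{\lceil\log_2g\rceil}$. For each $x,x'$, each $g\le2s$ and each piece on $I$, fix a simple path with at most $g$ arcs that attains the piece. There are $\exp(O(L^2))$ fixed paths. They are used only in the analysis.

Give $u$ and $v$ the label $0$, and give the other vertices independent uniform labels in $[0,1]$. Let $U_h$ be the set of vertices with label at most $c_3L^2/h$. We straighten the families
\[
\mathcal F_h=\{A^g(x,x'):x,x'\in U_h,\ 1\le g\le h\}
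\]
in turn. We start at $h=1$, pass from $h$ to $h'=\lceil3h/2\rceil$, and stop once $h\ge s$. There are $O(L)$ stages, and the last family contains the required distance.

We claim that, with probability at least $1/2$, the identity
\begin{equation}\label{eq:hub}
A^g(x,x')=\min_{\substack{z\in U_h\\ g-h\le m\le h}}\bigl\{A^m(x,z)+A^{g-m}(z,x')\bigr\}
\end{equation}
holds on $I$ at every stage, for all $x,x'\in U_{h'}$ and $h<g\le h'$. The left side never exceeds the right. For the converse, consider the fixed path for a piece of the left side, and let it have $\ell$ arcs.

If $\ell\le h$, take $z=x'$ and $m=h$. Otherwise positions $\ell-h,\dots,h$ on the path hold at least $h/2$ distinct vertices. One of them lies in $U_h$, except with probability at most $\exp(-c_3L^2/2)$. If its position is $m_0$, take $m=\max(m_0,g-h)$. The two parts of the path then have at most $m$ and $g-m$ arcs. For large $c_3$, a union bound over the fixed paths proves the claim.

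At each stage we use Lemma~\ref{lem:sample}. Since $h\,\mathbb E|U_h|=\tO(s)$, evaluating $\mathcal F_h$ by $h$ vector products from each vertex of $U_h$ costs $\Pi+\tO(s^2)$. A member of $\mathcal F_1$ is a minimum of at most two known lines. A member of $\mathcal F_{h'}$ with $g\le h$ is already affine. For $g>h$, the right side of (\ref{eq:hub}) is a minimum of at most $h|U_h|$ known lines, which we straighten by binary search.

After each such step, test whether the left side is affine. If it is not, restart with fresh labels. Every query keeps the target in $I$, so the result is always correct. The expected number of attempts is at most two.

\subsection{Proof of Lemma~\ref{lem:planar}}
The whole table can be evaluated by (P4). By Lemma~\ref{lem:sample}, it is therefore enough to straighten one distance, from $u$ to $v$, within the stated bounds.

Subdivide edges to make the underlying graph simple, triangulate with edges of infinite length, and take the tree in (P3). Add $u$ and $v$ to the boundary of each member that contains them. This preserves the properties in (P3).

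We straighten the boundary distance tables one depth at a time, from the bottom, with distances measured inside each member. At each depth we apply Lemma~\ref{lem:sample} to all entries of all the tables. By (P3) and (P4), one evaluation costs $\tO(n)$.

An entry for a leaf is a minimum of $O(1)$ known lines. An entry for any other member $P$ is a distance in the digraph on $\partial P_1\cup\partial P_2$ whose arcs are the entries of the two child tables. Indeed, a path in $P$ can pass from one child to the other only at a common vertex. The child tables already consist of known lines. By (P4), Lemma~\ref{lem:hub} applies with $\Pi+s^2=\tO(n)$. After $O(L)$ depths we reach the root, whose table contains the required distance.

\subsection{Proof of Lemma~\ref{lem:sweep}}
For $S\subseteq\V_j$, feasibility gives $F_t(S)\ge x(S)-e(S)\ge-p_j$. To prove equality, fix a flow that realizes $x$ on $\V_j$. Call an oriented edge \emph{residual} if its flow is below its capacity.

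Suppose $e_{v_h}>x_{v_h}$, with $h\le j$. Then step $h$ stopped at an upper bound. So there is a set $X_h$ with $v_h\in X_h\subseteq\V_h$ and $x(X_h)=\lambda(X_h)$, and no residual edge leaves $X_h$. Similarly, if $e_{v_{h'}}<x_{v_{h'}}$, there is a set $Y_{h'}$ with $v_{h'}\in Y_{h'}\subseteq\V_{h'}$ that no residual edge enters. A residual path from $v_h$ to $v_{h'}$ would give $v_{h'}\in X_h$ and $v_h\in Y_{h'}$. This forces $h'\le h\le h'$, which is impossible because the two vertices are distinct.

Let $X$ be the set reachable by residual paths from the vertices with $e_i>x_i$. It lies in $\V_j$, contains no vertex with $e_i<x_i$, and satisfies $x(X)=\lambda(X)$. Hence $F_t(X)=-p_j$.

The same argument with signs reversed gives $-q_j=\min_{Y\subseteq\V_j}\{\lambda(Y)+e(Y)\}$. Taking $S=\V\setminus Y$ proves the second formula.

\subsection{Proof of Lemma~\ref{lem:eval}}
By the triangle inequality, any row of the table of $d_i$ is a feasible potential for $H_i$. Suppose we have a feasible potential for $H_{h-1}$. The terminals lie on one face of $D_i$, so (P5) gives the distances from $l_h$ and from $r_h$ in $\tO(s)$ operations. Then (\ref{eq:step}) and (\ref{eq:phi}) give $p_h$, $q_h$ and $\phi_h$.

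A simple path from $l_h$ can use a new arc only as its first arc. Thus
\[
d_h(l_h,\cdot)=\min\{d_{h-1}(l_h,\cdot),\ \phi_h+d_{h-1}(r_h,\cdot)\},
\]
and this is a feasible potential for $H_h$. The $s$ steps cost $\tO(s^2)$. Another $2s$ uses of (P5) give all distances in a chosen $H_h$.

\subsection{Proof of Lemma~\ref{lem:merge}}
Compute a minimizer for each child at $a^+$. It is a minimizer throughout $I$, because the child's $\Phi$ is affine. No edge joins the two sides of $C$. The two low children therefore give a set $A$ that minimizes $F_t$ among sets disjoint from $C$. The two high children give a set $B$ that minimizes $F_t$ among sets containing $C$. By submodularity, $A\cap B$ and $A\cup B$ have the same two properties, so we may assume $A\subseteq B$.

For any $S$,
\[
F_t(S\cup A)\le F_t(S)+F_t(A)-F_t(S\cap A)\le F_t(S),
\]
and similarly $F_t(S\cap B)\le F_t(S)$. So for every $t\in I$ some minimizer lies between $A$ and $B$. Fixing $A$ high and $\V\setminus B$ low thus subtracts the line $F_t(A)$ from $\Phi$.

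Denote the new supplies and capacities by $e'$ and $\lambda'$. For $X\subseteq B\setminus(A\cup C)$,
\[
\lambda'(X)-e'(X)=F_t(A\cup X)-F_t(A)\ge0
\]
and
\[
\lambda'(X)+e'(X)=F_t(B\setminus X)-F_t(B)\ge0 .
\]
These inequalities are (\ref{eq:feasible}). Finally restore the fixed vertices and their edges, with zero supplies, weights and capacities. This changes neither $\Phi$ nor the validity of (\ref{eq:feasible}).

\subsection{Proof of Theorem~\ref{thm:ext}}
Here we take $N=n+K$. First we solve instances, in the sense of Section~2, that become planar on deleting a set $Z$ of at most $z$ vertices. For $Y\subseteq Z$ put
\[
G_t(Y)=\min\{F_t(S):S\cap Z=Y\}.
\]
This function is submodular in $Y$, and $\Phi(t)=\min_YG_t(Y)$. Each $G_t(Y)$ is the line $F_t(Y)$ plus the function $\Phi$ of a planar instance. The algorithm of Iwata (2002) minimizes a submodular function on $z$ elements using $(z+1)^{O(1)}$ function values, additions, subtractions and comparisons. With (P1) it gives a minimizer of $F_t$, also at $t^\pm$.

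To straighten $\Phi$, run Iwata's algorithm on lines. When it asks for $G_t(Y)$, straighten that function by Subsection~\ref{sec:merge}. When it compares two lines that cross inside $I$, query their crossing point. The run is valid at every interior point of the final interval, so $\Phi$ is affine there. Subsection~\ref{sec:split} uses only minimization and straightening. It therefore solves the instance with $(z+1)^{O(1)}\tO(n)$ operations.

Now consider the general objective. The integral formula in the proof of Lemma~\ref{lem:level} holds with $e_i(t)=-\ell_i'(t^+)$ and with directed cut costs $\alpha_{i,j},\beta_{i,j}$. Replace each infinite cost by a number greater than $\sum_i\sup|\ell_i'|$. A set that pays such a cost is worse than the empty set, so every minimizer obeys the corresponding constraint. The identity
\[
\alpha x_++\beta(-x)_+=\tfrac12(\alpha+\beta)|x|+\tfrac12(\alpha-\beta)x
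\]
then makes the penalties symmetric, with the linear terms absorbed in the losses.

The supplies are nonincreasing in $t$, so splitting remains valid by (\ref{eq:mono}). Split at the median of the knots that belong to the vertices of the instance and lie strictly inside its interval. Repeat in both parts. After $O(\log(K+1))$ levels no such knots remain, and each level costs $(z+1)^{O(1)}\tO(n+K)$. The remaining instances have disjoint vertex sets and affine supplies. We perturb and solve them as above, and set $\eps=0$. The combined vector has optimal level sets for all but finitely many $t$, so it is a minimizer.

\section*{References}
\begin{description}
\item Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., and Vladu, A. (2021), ``Decomposable Submodular Function Minimization via Maximum Flow,'' arXiv:2103.03868.
\item Borradaile, G., Klein, P. N., Mozes, S., Nussbaum, Y., and Wulff-Nilsen, C. (2017), ``Multiple-Source Multiple-Sink Maximum Flow in Directed Planar Graphs in Near-Linear Time,'' \emph{SIAM Journal on Computing}, \textbf{46}, 1280--1303; arXiv:1105.2228.
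\item Bringmann, K., Hansen, T. D., and Krinninger, S. (2017), ``Improved Algorithms for Computing the Cycle of Minimum Cost-to-Time Ratio in Directed Graphs,'' arXiv:1704.08122.
\item Chambolle, A., and Darbon, J. (2009), ``On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows,'' \emph{International Journal of Computer Vision}, \textbf{84}, 288--307.
\item Chan, T. M. (1999), ``Geometric Applications of a Randomized Optimization Technique,'' \emph{Discrete and Computational Geometry}, \textbf{22}, 547--567.
\item Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. (2022), ``Maximum Flow and Minimum-Cost Flow in Almost-Linear Time,'' arXiv:2203.00671.
\item Davies, P. L., and Kovac, A. (2001), ``Local Extremes, Runs, Strings and Multiresolution,'' \emph{Annals of Statistics}, \textbf{29}, 1--65.
\item Eisner, M. J., and Severance, D. G. (1976), ``Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases,'' \emph{Journal of the ACM}, \textbf{23}, 619--635.
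\item Fakcharoenphol, J., and Rao, S. (2006), ``Planar Graphs, Negative Weight Edges, Shortest Paths, and Near Linear Time,'' \emph{Journal of Computer and System Sciences}, \textbf{72}, 868--889.
\item Gale, D. (1957), ``A Theorem on Flows in Networks,'' \emph{Pacific Journal of Mathematics}, \textbf{7}, 1073--1082.
\item Gallo, G., Grigoriadis, M. D., and Tarjan, R. E. (1989), ``A Fast Parametric Maximum Flow Algorithm and Applications,'' \emph{SIAM Journal on Computing}, \textbf{18}, 30--55.
\item Gawrychowski, P., and Karczmarz, A. (2018), ``Improved Bounds for Shortest Paths in Dense Distance Graphs,'' in \emph{Proceedings of ICALP}, article 61.
\item Gusfield, D. (1980), \emph{Sensitivity Analysis for Combinatorial Optimization}, Ph.D. thesis, University of California, Berkeley.
\item Hochbaum, D. S. (2001), ``An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems,'' \emph{Journal of the ACM}, \textbf{48}, 686--701.
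\item Iwata, S. (2002), ``A Fully Combinatorial Algorithm for Submodular Function Minimization,'' \emph{Journal of Combinatorial Theory, Series B}, \textbf{84}, 203--212.
\item Karczmarz, A., and Sankowski, P. (2021), ``A Deterministic Parallel APSP Algorithm and Its Applications,'' arXiv:2101.02311.
\item Klein, P. N. (2005), ``Multiple-Source Shortest Paths in Planar Graphs,'' in \emph{Proceedings of SODA}, pp.\ 146--155.
\item Klein, P. N., Mozes, S., and Sommer, C. (2013), ``Structured Recursive Separator Decompositions for Planar Graphs in Linear Time,'' in \emph{Proceedings of STOC}, pp.\ 505--514.
\item Klein, P. N., Mozes, S., and Weimann, O. (2010), ``Shortest Paths in Directed Planar Graphs with Negative Lengths: A Linear-Space $O(n\log^2n)$-Time Algorithm,'' \emph{ACM Transactions on Algorithms}, \textbf{6}, article 30.
\item Kolmogorov, V., Pock, T., and Rol\'inek, M. (2016), ``Total Variation on a Tree,'' \emph{SIAM Journal on Imaging Sciences}, \textbf{9}, 605--636.
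\item Kovac, A., and Smith, A. D. A. C. (2009), ``Regression on a Graph,'' arXiv:0911.1928.
\item Megiddo, N. (1983), ``Applying Parallel Computation Algorithms in the Design of Serial Algorithms,'' \emph{Journal of the ACM}, \textbf{30}, 852--865.
\item Miller, G. L. (1986), ``Finding Small Simple Cycle Separators for 2-Connected Planar Graphs,'' \emph{Journal of Computer and System Sciences}, \textbf{32}, 265--279.
\item Miller, G. L., and Naor, J. (1995), ``Flow in Planar Graphs with Multiple Sources and Sinks,'' \emph{SIAM Journal on Computing}, \textbf{24}, 1002--1017.
\item Mozes, S., and Wulff-Nilsen, C. (2010), ``Shortest Paths in Planar Graphs with Real Lengths in $O(n\log^2n/\log\log n)$ Time,'' in \emph{Proceedings of ESA}; arXiv:0911.4963.
\item Ullman, J. D., and Yannakakis, M. (1991), ``High-Probability Parallel Transitive-Closure Algorithms,'' \emph{SIAM Journal on Computing}, \textbf{20}, 100--125.
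\item Wice, A. (2026), ``Maximum Flow and Minimum-Cost Flow in Near-Linear Time,'' arXiv:2612.21496.
\end{description}

\end{document}
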